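# ADMISSIBLE REWARD NORMALIZATION IN GROUP-RELATIVE POLICY GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differences among equally rewarded responses can produce most of the variance in a Group Relative Policy Optimization (GRPO) update. We ask whether any of this variance can be removed for free, by an estimator that uses the same responses, keeps the expected update, and is never noisier. For GRPO it cannot. This holds at every group and batch size and for any finite set of reward values, even against nonlinear estimators that pool prompts and know the score distribution. We then determine which denominators share this property. Dividing centered rewards by a continuous function $f(\hat\sigma^2)$ is admissible for all group sizes and reward sets if and only if $f(v)/v$ is completely monotone. Thus $\hat\sigma^\gamma$ qualifies exactly when $\gamma\le2$, and $\hat\sigma+\epsilon$ qualifies while $\max(\hat\sigma,\epsilon)$ does not. For binary rewards we give an exact criterion at each group size, and an identity that balances any saving over GRPO at one success rate against larger losses at others. Uniform improvement over GRPO therefore requires a different sampling design or a restriction on the reward distributions.

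## 1 INTRODUCTION

A large variance component need not be a removable one. Anonymous (2027) decomposes the covariance of the standardized GRPO estimator (Shao et al., 2024) into a success-count term and two within-class terms. In that study's audit, the within-class terms have median shares of 97.8% and 82.4% for two models. Their coefficients depend on the weights that GRPO assigns to responses, and many other weightings have the same mean. Could one of them, or some nonlinear use of the scores, make the within-class contribution smaller on every prompt?

There are reasons to expect so. The standard deviation was not chosen by solving a variance problem. A baseline tuned to one success rate does lower the variance at that rate. A batch also contains many unknown reward means, which invites Stein-type shrinkage.

We show that no such improvement exists, and that this depends on the form of the denominator. Section 4 gives a moment condition that excludes every competitor and verifies it for GRPO. Section 5 proves that the condition is also necessary for binary rewards. Section 6 classifies all continuous denominators that depend on the sample variance.

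**Relation to optimality analyses.** The closest GRPO result is that of Zhou et al. (2026), who obtain equivalence to an oracle-baseline algorithm, and optimality within a class of policy-gradient methods, as the group size grows. A large-group limit leaves room for a uniformly better estimator at each finite size. Our comparison is exact at finite size, retains the random denominator, and covers all square-integrable functions of the batch. It also separates denominators that a fixed-prompt, first-order calculation of the within-class term treats as rescalings of one another.

## 2 RELATED WORK AND NOTIONS OF OPTIMALITY

**Baselines and shrinkage.** Greensmith et al. (2004) derive the best baseline for a known distribution. Han & Hu (2026) identify the leave-one-out and Dr. GRPO estimators (Ahmadian et al., 2024; Liu et al., 2025) with sample covariances and compare them with that baseline. Zeng et al. (2025) reduce variance by shrinking prompt means toward a batch mean. Gains on a particular prompt population are compatible with our results, which concern gains on all populations at once.

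**Normalization as an objective.** With binary rewards, the denominator determines a transformation of the success probability (Davis & Recht, 2025; Thrampoulidis et al., 2025; Bay & Yearick, 2026). We take the resulting expected update as given and ask whether it is estimated wastefully.

**Admissibility on finite sample spaces.** Johnson (1971) characterizes the admissible estimators of a binomial proportion by moment ratios. Restricted to count-based baselines, our Theorem 4 is a weighted form of that result. Our argument by smallest support is the stepwise Bayes method (Brown, 1981), which Meeden et al. (1985) use with Dirichlet weights for nonparametric estimators. Gutmann (1982) shows that finite sample spaces admit no Stein effect. To these methods we add a reduction from arbitrary score-dependent estimators, a prior that absorbs the random denominator, and the classification in Theorem 6. The form of that classification recalls Schoenberg's (1938) theorem on radial kernels.

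## 3 ESTIMATORS AND ASSUMPTIONS

A batch has $B\ge1$ independent groups. Group $x$ consists of $G\ge2$ i.i.d. reward–score pairs $(r_{xi},s_{xi})$. Rewards lie in a finite set $R\subset\mathbb R$. Scores at prompt $x$ have a fixed law $Q_x$ on $\mathbb R^d$, with mean zero and $0<\mathbb E\|s\|^2<\infty$.

Let $k_x=(k_{xz})_{z\in R}$ count the reward values in group $x$. A *normalizer* is a positive function $D$ of these counts, and its estimator is

$$\hat g=\frac1{BG}\sum_{x=1}^B\sum_{i=1}^G\frac{r_{xi}-\bar r_x}{D(k_x)}\,s_{xi}. \tag{1}$$

A unanimous group contributes zero, and we set $D=1$ there. GRPO uses $D=\hat\sigma$, where $\hat\sigma^2=G^{-1}\sum_i(r_i-\bar r)^2$. Dr. GRPO uses $D=1$.

A competitor $T$ is any measurable $\mathbb R^d$-valued function of the batch and of independent auxiliary randomness. Its definition may depend on the $Q_x$. It has the *same expected update* as $\hat g$ if $\mathbb ET=\mathbb E\hat g$ under all joint laws with these score marginals.

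**Isolating within-class variation.** In a *null law*, the reward at prompt $x$ has some distribution $\rho_x$, with mean $\mu(\rho_x)$, and is independent of the score. All variance of $\hat g$ is then within-class variance. For $\rho=(\rho_1,\dots,\rho_B)$, define noise and gain by

$$N(T;\rho)=\mathbb E_\rho\|T\|^2,\qquad \mathrm{Gain}_x(T;\rho)=\mathbb E_\rho\Big\langle T,\sum_i\big(r_{xi}-\mu(\rho_x)\big)s_{xi}\Big\rangle .$$

We consider competitors with finite noise. Gain measures the response to a weak signal. For bounded scores, multiplying the density at prompt $x$ by $1+(r-\mu(\rho_x))\langle\beta,s\rangle$ creates a policy gradient, and $\mathrm{Gain}_x$ is the divergence of $\beta\mapsto\mathbb ET$ at zero.

We say that $T$ *differs* from $\hat g$ if $T\ne\hat g$ with positive probability under some null law. We call $\hat g$ *admissible* if no differing $T$ has at least its gain and at most its noise for all $x$ and $\rho$. This definition allows biased competitors. It includes the unbiased ones by the following observation.

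**Proposition 1** (Equal means give equal gains)**.** *If $T$ has the same expected update as $\hat g$, then their gains agree, and $N(T;\rho)=\operatorname{Tr}\operatorname{Cov}_\rho(T)$.*

*Proof.* Put $U=T-\hat g$. Let $\psi$ be a bounded scalar function with mean zero under $Q_x$. For small $\epsilon$, multiplying the null density at prompt $x$ by $1+\epsilon(r-\mu(\rho_x))\psi(s)$ gives a probability law with unchanged marginals. The mean of $U$ is a polynomial in $\epsilon$ that vanishes near zero. Its linear coefficient gives

$$\mathbb E_\rho\Big[U\sum_i(r_{xi}-\mu(\rho_x))\psi(s_{xi})\Big]=0 .$$

Approximate each coordinate of $s$ in $L^2(Q_x)$ by such functions and take the trace. The second assertion follows from $\mathbb E_\rho T=\mathbb E_\rho\hat g=0$. □

## 4 EXACT FINITE-GROUP ADMISSIBILITY

For nonempty $S\subseteq R$ with $|S|\le G$, let $\mathcal P(S)$ be the closed simplex of distributions on $S$, with uniform probability measure $d\rho$. Call a count vector on $S$ *full* if its entries are positive and sum to $G$. For full $k$, write $\rho^{k-1}=\prod_{z\in S}\rho_z^{k_z-1}$. The Dirichlet integral and the Dirichlet mean give

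$$W(k):=\int\rho^{k-1}d\rho=\frac{(|S|-1)!}{(G-1)!}\prod_{z\in S}\Gamma(k_z),\qquad \int\mu(\rho)\rho^{k-1}d\rho=\bar r\,W(k). \tag{2}$$

**Theorem 2** (Moment condition)**.** *Suppose that each $S\subseteq R$ with $2\le|S|\le G$ has a finite positive measure $\lambda_S$ on $\mathcal P(S)$ such that*

$$\int\rho^{k-1}\lambda_S(d\rho)=D(k)W(k)\quad\text{for every full }k. \tag{3}$$

*Then $\hat g$ is admissible for every $B$ and all score laws.*

*More strongly, let $T$ differ from $\hat g$ and have at least its gain everywhere. There is a finitely supported population $\Lambda$ of reward distributions such that*

$$\mathbb E\,N(T;\rho)>\mathbb E\,N(\hat g;\rho)\quad\text{when }\rho_1,\dots,\rho_B\text{ are i.i.d. from }\Lambda .$$

*Proof.* For a singleton $S$, take the unit point mass as $\lambda_S$, so that (3) still holds. Put $U=T-\hat g$. For a reward array $r\in R^{B\times G}$, define

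$$e(r)=\mathbb E[\|U\|^2\mid r],\qquad c_{xi}(r)=\mathbb E[\langle U,s_{xi}\rangle\mid r],\qquad C_x(r)=\sum_i(r_{xi}-\bar r_x)c_{xi}(r).$$

Under null laws these quantities do not depend on $\rho$. Expanding the square,

$$N(T;\rho)-N(\hat g;\rho)=\sum_r\Pr\nolimits_\rho(r)\,\ell(r),\qquad \ell(r)=e(r)+\frac2{BG}\sum_x\frac{C_x(r)}{D(k_x)}. \tag{4}$$

Define the size of an array as the sum over its groups of the number of distinct rewards in the group. Let $m$ be the least size of an array with $e(r)>0$. On smaller arrays, $e$, $c_{xi}$ and $\ell$ all vanish.

Fix group supports $S_1,\dots,S_B$ with $\sum_x|S_x|=m$, and let $\mathcal A$ be the set of arrays with exactly these supports. When each $\rho_y$ lies in $\mathcal P(S_y)$, only $\mathcal A$ contributes to the gain of $U$. Divide the gain inequality by $\prod_y\prod_{z\in S_y}\rho_{yz}$ to obtain

$$\sum_{r\in\mathcal A}\ \prod_y\rho_y^{k_y-1}\ \sum_i\big(r_{xi}-\mu(\rho_x)\big)c_{xi}(r)\ge0 .$$

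This polynomial inequality extends to the closed simplices by continuity.

Integrate $\rho_x$ against the uniform measure and every other $\rho_y$ against $\lambda_{S_y}$. By (2), the unknown mean $\mu(\rho_x)$ is replaced by the sample mean $\bar r_x$. With $M(r)=\prod_yD(k_y)W(k_y)>0$, the result is

$$\sum_{r\in\mathcal A}M(r)\frac{C_x(r)}{D(k_x)}\ge0 .$$

Summing over $x$ gives

$$\sum_{r\in\mathcal A}M(r)\ell(r)\ge\sum_{r\in\mathcal A}M(r)e(r), \tag{5}$$

with equality when the gains agree. Hence the sum of $M(r)\ell(r)$ over all arrays of size $m$ is strictly positive.

It remains to turn these weights into a population. Approximate each $\lambda_S$ by a finitely supported measure $\lambda_S'$ in the relative interior of its simplex. For a close enough approximation, the same sum computed from the moments of $\lambda'_S$ has a value $H>0$. Set

$$\Lambda(d\rho)=\frac1{Z_\epsilon}\sum_S\epsilon^{|S|}\,\frac{\lambda_S'(d\rho)}{\prod_{z\in S}\rho_z},$$

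where $Z_\epsilon$ normalizes the total mass. An ordered group of rewards with support $S$ and counts $k$ then has probability

$$Z_\epsilon^{-1}\epsilon^{|S|}\Big(\int\rho^{k-1}d\lambda'_S+O(\epsilon)\Big).$$

The average of (4) is therefore $Z_\epsilon^{-B}\epsilon^m(H+O(\epsilon))$, which is positive for small $\epsilon$. □

The loss is not confined to laws with zero gradient. For a competitor with the same expected update, both covariance traces are polynomials in $\rho$ and in the perturbation of Proposition 1. A strict loss thus persists at nearby laws with nonzero policy gradient.

A function $\varphi$ on $(0,\infty)$ is *completely monotone* if $\varphi(v)=\int_{[0,\infty)}e^{-\alpha v}\omega(d\alpha)$ for a positive measure $\omega$. By Bernstein's theorem, this is equivalent to $\varphi$ being smooth with $(-1)^n\varphi^{(n)}\ge0$ for all $n$.

**Theorem 3** (Standardization is admissible)**.** *If $f>0$ and $f(v)/v$ is completely monotone, then $D=f(\hat\sigma^2)$ satisfies (3) for every $G$ and $R$. In particular, GRPO is admissible.*

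*Proof.* Write $f(v)=v\int e^{-\alpha v}\omega(d\alpha)$ and fix $S$. We treat the two factors using different expressions for the sample variance. The pairwise expression $\hat\sigma^2=G^{-2}\sum_{z<z'}k_zk_{z'}(z-z')^2$ gives

$$\hat\sigma^2\prod_z\Gamma(k_z)=\int_{(0,\infty)^S}\prod_zy_z^{k_z}\,\kappa(dy),$$

where $\kappa$ is the positive measure

$$\kappa(dy)=\frac1{G^2}\Big(\sum_{z<z'}(z-z')^2y_zy_{z'}\Big)\prod_z\frac{e^{-y_z}\,dy_z}{y_z}.$$

Next use $\hat\sigma^2=G^{-1}\sum_zk_zz^2-\bar r^2$. For a standard normal variable $\xi$,

$$e^{-\alpha\hat\sigma^2}=\mathbb E\prod_z\exp\Big(\frac{k_z}{G}\big(\sqrt{2\alpha}\,\xi z-\alpha z^2\big)\Big).$$

Put $X_z=y_z\exp\big((\sqrt{2\alpha}\,\xi z-\alpha z^2)/G\big)$. Weight the product of $\kappa$, $\omega$ and the law of $\xi$ by $(\sum_zX_z)^G$. Let $\nu$ be its image under $\rho=X/\sum_zX_z$. Since $\sum_zk_z=G$, Tonelli's theorem yields

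$$\int\prod_z\rho_z^{k_z}\,\nu(d\rho)=f(\hat\sigma^2)\prod_z\Gamma(k_z). \tag{6}$$

By (2), a constant multiple of $(\prod_z\rho_z)\nu(d\rho)$ satisfies (3). This measure is finite, because $1=(\sum_z\rho_z)^{G-|S|}$ expands into finitely many monomials $\rho^{k-1}$ with $k$ full. For GRPO, take $\omega(d\alpha)=(\pi\alpha)^{-1/2}d\alpha$. □

**Stabilized denominators.** The theorem also covers $1$, $\hat\sigma+\epsilon$ and $\sqrt{\hat\sigma^2+\epsilon}$. The corresponding functions $f(v)/v$ are

$$v^{-1},\qquad v^{-1/2}+\epsilon v^{-1},\qquad (v+\epsilon)^{-1/2}(1+\epsilon v^{-1}).$$

Each is built from completely monotone functions by sums and products.

## 5 BINARY REWARDS

Take $R=\{0,1\}$, with success probability $p$ and $q=1-p$. Write $D_k$ for the normalizer when a group has $k$ successes. Let $\Delta$ be the difference between the two class-conditional mean scores, and let $\tau_\pm$ be the within-class covariance traces. Finally, let $J_i$ count the successes among the responses other than $i$.

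### 5.1 A CRITERION AT EACH GROUP SIZE

**Theorem 4** (Binomial-mixture criterion)**.** *Fix $G$ and positive $D_1,\dots,D_{G-1}$. Suppose that*

$$D_k=\int_{[0,1]}\binom{G-2}{k-1}p^{k-1}q^{G-1-k}\,\lambda(dp),\qquad 1\le k\le G-1, \tag{7}$$

*for some finite positive measure $\lambda$. Then $\hat g$ is admissible for every $B$.*

*If no such measure exists, take $B=1$. There are constants $c_j$ and $\delta>0$, depending only on $G$ and $D$, such that*

$$T=\hat g+G^{-1}\sum_ic_{J_i}s_i$$

*has the same expected update and strictly smaller covariance trace under every law with*

$$0<p<1,\qquad \|\Delta\|^2+|\tau_+-\tau_-|<\delta(\tau_++\tau_-).$$

*In particular, $\hat g$ is then inadmissible.*

*Proof.* Here $W(k)^{-1}=(G-1)\binom{G-2}{k-1}$, so (7) is (3) up to a constant. Theorem 2 gives the first assertion.

Suppose (7) fails, which requires $G\ge3$. For $1\le j\le G-2$, a response with $J_i=j$ has advantage

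$$A_+(j)=\frac{G-1-j}{GD_{j+1}}\ \text{ if correct},\qquad A_-(j)=-\frac j{GD_j}\ \text{ if incorrect}.$$

Define a curve $u:[0,1]\to\mathbb R^{G-2}$ by

$$u_j(p)=p^{j-1}q^{G-2-j}\big(pA_+(j)+qA_-(j)\big).$$

Suppose zero lay in its convex hull. Some probability measure would then have moments $m_k=\int p^{k-1}q^{G-1-k}$ satisfying

$$\frac{(G-1-j)\,m_{j+1}}{D_{j+1}}=\frac{j\,m_j}{D_j},\qquad 1\le j\le G-2.$$

These equations say that $\binom{G-2}{k-1}m_k/D_k$ is constant in $k$. The constant is positive because $\sum_k\binom{G-2}{k-1}m_k=1$. This would give (7), a contradiction.

The convex hull is compact, so strict separation gives numbers $c_j^\circ$ with

$$\sum_j\binom{G-1}{j}c_j^\circ u_j(p)\le-1\quad\text{on }[0,1].$$

Put $c_j=\epsilon c^\circ_j$ and $c_0=c_{G-1}=0$. The expected update is unchanged, since $J_i$ is independent of the mean-zero score $s_i$. The mean squared advantage changes by

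$$\sum_{j=1}^{G-2}\binom{G-1}jp^jq^{G-1-j}\Big[2c_j\big(pA_+(j)+qA_-(j)\big)+c_j^2\Big]\le pq\,(-2\epsilon+C\epsilon^2),$$

where $C$ does not depend on $p$. Fix $\epsilon>0$ so that this is at most $-\epsilon pq$.

Under a general law, $\mathbb E[s\mid r]=(r-p)\Delta$. Any weights $a_i$ determined by the rewards therefore satisfy

$$\mathbb E\Big\|\sum_ia_is_i\Big\|^2=\|\Delta\|^2\,\mathbb E\Big(\sum_ia_i(r_i-p)\Big)^2+\tau_+\mathbb E\sum_ir_ia_i^2+\tau_-\mathbb E\sum_i(1-r_i)a_i^2 .$$

Both estimators vanish on unanimous groups, so all three coefficients are $O(pq)$ uniformly in $p$. The change in covariance trace is consequently at most

$$pq\Big[-\frac{\epsilon}{2G}(\tau_++\tau_-)+C'\big(\|\Delta\|^2+|\tau_+-\tau_-|\big)\Big]$$

for a constant $C'>0$. Take $\delta=\epsilon/(2GC')$. □

**A dominated normalizer.** Let $G=4$ and $D=\hat\sigma^6$. Up to a common factor, the correct and incorrect advantages are $(192,-64)$, $(54,-54)$ and $(64,-192)$ at one, two and three successes. Add $5$ when $J_i=1$ and subtract $5$ when $J_i=2$. The expected update stays fixed, while the mean squared advantage changes by

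$$3pq\,(2360pq-615)\le-75pq .$$

Thus a centered, positively weighted rule can be improved at every success rate simultaneously.

### 5.2 AN EXACT BALANCE FOR GRPO

For one GRPO group under a null law, the decomposition of Anonymous (2027) gives the covariance trace

$$V_G(p)=\frac{1-p^G-q^G}{G}\,\mathbb E\|s\|^2 .$$

**Corollary 5** (Variance balance)**.** *For each $G$ there is a probability measure $\Pi_G$ on $(0,1)$, independent of the score law, such that every $T$ with GRPO's expected update satisfies*

$$\int\frac{\operatorname{Tr}\operatorname{Cov}_p(T)}{V_G(p)}\,\Pi_G(dp)=1+\int\frac{\mathbb E_p\|T-\hat g\|^2}{V_G(p)}\,\Pi_G(dp). \tag{8}$$

*Here the moments are taken under null laws. As $G\to\infty$, $\Pi_G$ converges weakly to the arcsine law $dp/(\pi\sqrt{pq})$.*

*Proof.* Rescale the measure in (6) to obtain $\nu_G$ with

$$\int\binom Gkp^kq^{G-k}\,\nu_G(dp)=\frac1{\sqrt{k(G-k)}}. \tag{9}$$

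The construction also gives the value $+\infty$ at $k=0,G$. There the $\kappa$-integral is positive and $\omega$ has infinite mass. Let $\Pi_G$ be proportional to $(1-p^G-q^G)\nu_G(dp)$, which is finite by (9).

If $T$ is nonzero with positive probability on a unanimous group, both sides of (8) are infinite. Otherwise, (8) is the equality case of (5) for $S=\{0,1\}$, which applies by Proposition 1.

For the limit, draw $p$ from $\Pi_G$ and then draw $K\sim\operatorname{Binomial}(G,p)$ conditioned on $0<K<G$. By (9), $\Pr(K=k)\propto(k(G-k))^{-1/2}$, so $K/G$ converges to the arcsine law. Since $1-p^G-q^G\ge2pq$, we also have $\mathbb E(K/G-p)^2\le1/(2G)$. Thus $p$ has the same limit. □

**The shrinkage already present in GRPO.** A standardized advantage can be written as $w_{J_i}(r_i-b_{J_i})$ with $w_j>0$, $b_0=0$ and $b_{G-1}=1$. The remaining baselines satisfy

$$\frac{b_j}{1-b_j}=\sqrt{\frac j{G-1-j}\cdot\frac{j+1}{G-j}} .$$

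These odds are the geometric mean of the leave-one-out odds and the odds from Laplace's rule of succession. By (9), $b_j$ is exactly the posterior mean of $p$ under $\nu_G$ given the other $G-1$ rewards. Dividing by $\hat\sigma$ therefore moves the effective baseline toward $1/2$ by an amount that is optimal for a prior.

Further shrinkage can still help locally. At $G=8$, replacing every $b_j$ by $1/2$ lowers the null variance at $p=1/2$ by about 12.7%. The variance ratio then diverges as $p$ approaches zero or one.

## 6 CLASSIFICATION OF VARIANCE NORMALIZERS

Condition (7) involves only finitely many values of a normalizer. Requiring it at all group sizes and reward scales forces the structure used in Theorem 3.

**Theorem 6** (Complete-monotonicity criterion)**.** *Let $f:(0,\infty)\to(0,\infty)$ be continuous, and put $D=f(\hat\sigma^2)$. The following are equivalent.*

*(a) $f(v)/v$ is completely monotone.*

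*(b) The estimator (1) is admissible for all $G$, $B$, $R$ and score laws.*

*(c) For every $G$ and $L>0$, with one group and rewards in $\{0,L\}$, no correction $G^{-1}\sum_ic_{J_i}s_i$ strictly lowers the null variance at every $p\in(0,1)$.*

The converse direction rests on an analytic lemma, proved in Appendix A.

**Lemma 7** (Moments at every scale)**.** *Let $f:(0,\infty)\to(0,\infty)$ be continuous and grow at most polynomially at infinity. Suppose that each $t>0$ has a positive measure $m_t$ on $[0,\infty)$ with*

$$\int y^{k-1}m_t(dy)=(k-1)!\,f(tk),\qquad k=1,2,\dots \tag{10}$$

*Then $f(v)/v$ is completely monotone.*

*Proof of Theorem 6.* Theorems 2 and 3 show that (a) implies (b). Proposition 1 shows that (b) implies (c).

Assume (c). By Theorem 4, the sequence $f(L^2k(G-k)/G^2)$ has the form (7) for all $G$ and $L$. At $G=4$, Cauchy–Schwarz in (7) gives $D_2\le2\sqrt{D_1D_3}$. Hence $f(4v/3)\le2f(v)$ for every $v>0$, and $f$ grows at most polynomially.

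Now fix $t>0$ and set $L^2=tG$. Substitute $y=Gp/q$ in (7), noting that an atom at $p=1$ affects only $k=G-1$. For $1\le k\le G-2$, the number

$$\frac{G^{k-1}}{\binom{G-2}{k-1}}\,f\big(tk(1-k/G)\big)$$

is then the $(k-1)$th moment of a positive measure on $[0,\infty)$ that does not depend on $k$. As $G\to\infty$, this number tends to $(k-1)!f(tk)$. Positive semidefiniteness of Hankel matrices is preserved in the limit. Stieltjes' criterion, stated in Appendix A, gives (10), and Lemma 7 gives (a). □

**Corollary 8** (Powers and floors)**.**

*(i) The normalizer $\hat\sigma^\gamma$ is admissible for all $G$ and $R$ if and only if $\gamma\le2$.*

*(ii) For every $\epsilon>0$, the normalizer $\max(\hat\sigma,\epsilon)$ is inadmissible for some $G$ and some two-point reward set.*

*(iii) For rewards in $\{0,1\}$, the normalizer $\bar r^{\,a}(1-\bar r)^b$ is admissible for all $G$ if and only if $a\le1$ and $b\le1$.*

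*Proof.* The function $v^{\gamma/2-1}$ is completely monotone exactly when $\gamma\le2$, which gives (i). The function $\max(\sqrt v,\epsilon)/v$ is not differentiable at $\epsilon^2$, which gives (ii).

For (iii), suppose first that $a,b\le1$. Then $k^a\Gamma(k)=k!\,k^{a-1}$ is a positive mixture of sequences $y^k$, because both factors are. The same holds for $b$. Their product measure, normalized as in the proof of Theorem 3, gives (3).

Conversely, the preceding limit argument shows that $(k-1)!\,k^a$ is a moment sequence on $[0,\infty)$. Lemma 7 with $f(v)=v^a$ forces $a\le1$. Exchanging the two classes gives $b\le1$. □

## 7 LIMITATIONS AND CONCLUSION

Admissibility does not mean minimum variance on a given task. An accurate critic or a known difficulty distribution can help, at a cost on other distributions. The criterion also does not rank admissible normalizers, whose expected updates differ. For an inadmissible normalizer, the available saving may be small and may appear only at large group sizes.

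The sampling design is fixed: one independent group per prompt, with no known relation between the prompts' reward laws. Adaptive allocation, dependent sampling and pooling of repeated groups at one prompt fall outside the comparison. We study the raw estimator and make no claim about training accuracy.

Within this design, GRPO's within-class variance can be traded between reward distributions but cannot be lowered on all of them. Among continuous functions of the sample variance, the denominators that share this property at every group size and reward set are exactly those for which $f(v)/v$ is completely monotone.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. The numerical illustrations are finite binomial sums, and the classical results used for Lemma 7 are stated in Appendix A.

## AI USE STATEMENT

An AI system (Claude) developed the results and wrote this manuscript. The proofs have not been machine-checked.

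## A PROOF OF THE MOMENT LEMMA

We use three classical results (see Widder, 1941).

- **Stieltjes.** A sequence $(a_n)_{n\ge0}$ consists of the moments of a positive measure on $[0,\infty)$ if and only if all finite matrices $(a_{i+j})$ and $(a_{i+j+1})$ are positive semidefinite.
- **Landau.** If the Laplace transform of a positive measure on $[0,\infty)$ has a finite abscissa of convergence, it has a singularity at that real point.
- **Bernstein–Widder.** If $\varphi$ is continuous on $(0,\infty)$ and all matrices $(\varphi(v_i+v_j))$ are positive semidefinite, then $\varphi(v)=\int_{\mathbb R}e^{-\alpha v}\omega(d\alpha)$ for a positive measure $\omega$.

*Proof of Lemma 7.* Each measure $m_t$ defines an analytic interpolant

$$f_t(v)=\frac1{\Gamma(v/t)}\int_{(0,\infty)}y^{v/t-1}m_t(dy),\qquad v>t.$$

By (10), $f_t(tk)=f(tk)$ for integers $k\ge2$. We first show that $f_t$ also equals $f$ between these points.

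**Agreement between scales.** Put $F_t(w)=\int e^{wy}m_t(dy)$. For $0\le w<1$, Tonelli's theorem and the growth bound give

$$F_t(w)=\sum_{k\ge1}f(tk)w^{k-1}<\infty .$$

Thus $F_t$ is analytic on $\operatorname{Re}w<1$ and has this expansion in the unit disk. Keeping the terms with even $k$ yields

$$F_t(w)-F_t(-w)=2wF_{2t}(w^2). \tag{11}$$

Both sides are analytic on the strip $|\operatorname{Re}w|<1$, because $\operatorname{Re}(w^2)\le(\operatorname{Re}w)^2$. Hence (11) holds throughout the strip.

Fix a real $s>2$, and write

$$I[h]=\frac1{2\pi i}\int_{\operatorname{Re}w=1/2}h(w)\,w^{-s}\,dw .$$

For $y\ge0$,

$$I[e^{wy}]=\frac{y^{s-1}}{\Gamma(s)},\qquad I[e^{-wy}]=0,\qquad I[2we^{w^2y}]=\frac{y^{s/2-1}}{\Gamma(s/2)}.$$

The first two identities are Laplace inversion. For $y>0$, the third is Hankel's formula for $1/\Gamma$, since $w\mapsto w^2$ maps the line to a parabola enclosing the negative axis. At $y=0$ it follows by direct integration.

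Apply $I$ to (11). Each exponential has modulus at most $e^{y/2}$, which is $m_t$- and $m_{2t}$-integrable, and $|w|^{1-s}$ is integrable on the line. Fubini's theorem therefore gives $f_t(ts)=f_{2t}(ts)$. In other words, $f_t=f_{2t}$ on $(2t,\infty)$.

Iterating, $f_t=f_{t/2^n}$ on $(t,\infty)$ for every $n$. So $f_t$ agrees with $f$ at all multiples of $t/2^n$ that exceed $t$. These points are dense, and continuity gives

$$\Gamma(v/t)f(v)=\int_{(0,\infty)}y^{v/t-1}m_t(dy),\qquad v>t. \tag{12}$$

Since $t$ is arbitrary, $f$ is real analytic on $(0,\infty)$.

**Extension to all positive arguments.** Fix $t$. The part of the integral in (12) over $y>1$ is entire in $v$. The part over $0<y\le1$ is the Laplace transform of a positive measure in the variable $-t^{-1}\log y$.

Suppose its abscissa of convergence were $v_0>0$. By the identity theorem, (12) would hold for all $v>v_0$. Its left side is analytic near $v_0$, which contradicts Landau's theorem. Hence (12) holds for every $v>0$.

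**Removal of the gamma factor.** Put $\varphi(v)=f(v)/v$. Equation (12) becomes

$$\Gamma(1+v/t)\,\varphi(v)=\frac1t\int_{(0,\infty)}y^{v/t-1}m_t(dy).$$

Evaluated at $v=v_i+v_j$, the right side is a Gram matrix. Letting $t\to\infty$ shows that $(\varphi(v_i+v_j))$ is positive semidefinite. The Bernstein–Widder theorem gives $\varphi(v)=\int_{\mathbb R}e^{-\alpha v}\omega(d\alpha)$. Any mass on $\alpha<0$ would make $\varphi$ grow exponentially, contrary to the assumption on $f$. Thus $\omega$ is supported on $[0,\infty)$, and $\varphi$ is completely monotone. □
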